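# MIXTURE COMPLEXITY AS A MEASURE OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

When a univariate density is not a finite mixture of normals, a consistent estimate of its number of components diverges. This article identifies what the rate of divergence measures. We prove a sharp Bernstein inequality for real linear combinations of $m$ normal densities with unrestricted means and variances. It implies that, in $L^1$ and at polynomial rates, these combinations have exactly the approximation classes of free-knot splines. At such rates, requiring nonnegative weights multiplies the number of components by at most order $\log^2m$, and for some densities by at least order $\log m$. On Besov balls $B^s_{p,\infty}$ of densities on $[0,1]$ with $1/p<s+1$, the spline rate $m^{-s}$ is retained. For a minimum distance estimator and every density, the estimated complexity is strongly consistent and has upper growth exponent $1/(2s+1)$, where $s$ is the exponent of best spline approximation. The fitted mixture attains the minimax $L^1$ rate on all these balls, adaptively and without a logarithmic factor.

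*Key words and phrases.* Finite mixture model, number of components, Bernstein inequality, Besov space, variation diminishing.

**1. Introduction.** Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\mathscr F_m$ be the family of mixtures

$$f(x)=\sum_{t=1}^m\pi_t\,\phi_{\sigma_t}(x-\mu_t),\qquad \pi_t\ge0,\quad \sum_t\pi_t=1. \tag{1}$$

The complexity of a density $g$ on the line is $m(g)=\min\{m:g\in\mathscr F_m\}$, which may be infinite. James, Priebe and Marchette (2001) proposed estimating $m(g)$ and $g$ together, by adding components until the fit to a nonparametric estimate stops improving. They observe that when $m(g)=\infty$ the estimated complexity diverges while the fitted density converges. This is the usual case in applications, and it raises two questions. What property of $g$ does the diverging estimate measure, and how good is the fitted mixture?

Both are at bottom questions about approximation, and the missing ingredient has been an inverse theorem. We prove that every real linear combination $f$ of $m$ normal densities satisfies

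$$\|f^{(r)}\|_\tau\le C_{r,p}\,m^r\|f\|_p,\qquad \frac1\tau=r+\frac1p,\quad r\ge1,\quad 0<p\le\infty. \tag{2}$$

Nothing is assumed about the means, the variances or the coefficients. The reason is a fact about shape: the line can be cut into at most $8m$ intervals, on each of which $|f|$ is within a factor 4 of a log-concave function. It follows that a function which is well approximated in $L^1$ by normal densities is equally well approximated by piecewise polynomials with free knots.

We combine this with a construction of mixtures having nonnegative weights. The outcome, for a minimum distance estimator $\hat m_n$ and every univariate density, is

$$\hat m_n\to m(g)\quad\text{and}\quad \limsup_{n\to\infty}\frac{\log\hat m_n}{\log n}=\frac1{2s(g)+1}\qquad\text{a.s.}$$

Here $s(g)$ is the exponent of best spline approximation, which for densities on $[0,1]$ is a Besov index. On Besov balls of densities on $[0,1]$ with $1/p<s+1$, the fitted mixture has $O(n^{1/(2s+1)})$ components and the minimax $L^1$ risk $O(n^{-s/(2s+1)})$. The density may vanish, and for small $p$ it may be unbounded.

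For finite $m(g)$ the literature is extensive; see Keribin (2000), Gassiat and van Handel (2013) and Gassiat and Naulet (2026). For infinite $m(g)$, Cai, Campbell and Broderick (2021) show that the posterior number of components diverges. Normal mixtures are known to adapt to Hölder smoothness, up to logarithmic factors and under conditions on the logarithmic derivatives of $g$ [Kruijer, Rousseau and van der Vaart (2010); Maugis-Rabusseau and Michel (2013); Shen, Tokdar and Ghosal (2013)]. Ma, Wu and Yang (2024) study best approximation when the target and the approximant are both location mixtures. For coefficients of either sign, direct theorems over Besov and related spaces are due to Kyriazis and Petrushev (2002) and Hangelbroek and Ron (2010). The inverse theorems for Gaussians that we know of assume a common variance [Mhaskar (2004); Erdélyi (2006)]. Inequality (2) is the analogue of the inequalities of Pekarskii (1985) for rational functions and Petrushev (1988) for splines.

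Section 2 fixes notation and states the results we borrow. Section 3 defines the estimator. Section 4 proves the four main theorems. Section 5 treats two examples, and Section 6 concludes.

**2. Preliminaries.** Let $\mathscr G_m$ be the set of functions (1) with arbitrary real $\pi_t$. Fix an integer $r\ge1$. Let $\mathscr S_m$ be the set of functions $\sum_{i\le m}P_i1_{I_i}$, where the $I_i$ are disjoint bounded intervals and the $P_i$ are polynomials of degree less than $r$. A sum of elements of $\mathscr S_{m_1},\dots,\mathscr S_{m_l}$ lies in $\mathscr S_{2(m_1+\dots+m_l)}$, up to a null set. The letters $c$ and $C$ denote positive constants that may change from line to line.

Write $d(g,\mathscr M)=\inf_{f\in\mathscr M}\|g-f\|_1$. If $g$ is a density and $f$ is a nonnegative combination of $m$ normal densities, then normalizing $f$ gives

$$d(g,\mathscr F_m)\le2\|g-f\|_1. \tag{3}$$

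For $\mathscr M=\mathscr G$ or $\mathscr S$, $s>0$ and $0<q\le\infty$, define the approximation class

$$\mathscr A^s_q(\mathscr M)=\big\{g\in L^1(\mathbb R):\ \big(2^{js}d(g,\mathscr M_{2^j})\big)_{j\ge0}\in\ell^q\big\}.$$

The smoothness index of $g$ is

$$s(g)=\sup\{s>0:\ d(g,\mathscr S_m)=O(m^{-s})\text{ for some }r>s\},\qquad \sup\emptyset=0.$$

For $g$ vanishing outside $[0,1]$, let

$$\omega_r(g,t)_p=\sup_{0<u\le t}\|\Delta_u^rg\|_{L^p[0,1-ru]},$$

where $\Delta^r_u$ is the $r$th forward difference. For $0<s<r$, the Besov space $B^s_{p,q}$ consists of the $g\in L^p$ with $(2^{js}\omega_r(g,2^{-j})_p)_j\in\ell^q$. For $L\ge1$, let $\mathscr B(s,p,L)$ be the set of densities on $[0,1]$ with $\omega_r(g,t)_p\le Lt^s$ for all $t$.

We use two classical results on splines; see DeVore and Lorentz (1993), Chapter 12. Both concern integrable functions vanishing outside $[0,1]$.

**(P)** [Petrushev (1988).] If $0<s<r$ and $\tau=1/(s+1)$, then $g\in\mathscr A^s_\tau(\mathscr S)$ if and only if $g\in B^s_{\tau,\tau}$.

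**(W)** [Whitney's inequality.] If $0<p\le1$, then summing over dyadic intervals $I\subset[0,1]$,

$$\sum_{|I|=2^{-j}}\ \inf_{\deg P<r}\|g-P\|^p_{L^p(I)}\le C_{r,p}\,\omega_r(g,2^{-j})_p^p.$$

By (P), for such functions $s(g)$ is the supremum of the $s$ for which $g\in B^s_{\tau,\tau}$ with $\tau=1/(s+1)$.

**3. Estimation procedure.** Let $P_n$ be the empirical measure of a random sample of size $n$ from $g$. Identify densities with measures, and put

$$|\nu|_k=\sup\{|\nu(A)|:\ A\text{ is a union of at most }k\text{ intervals}\}.$$

These sets have Vapnik–Chervonenkis dimension $2k$. Hence $\mathbb E|P_n-g|_k\le C_0\sqrt{k/n}$ for a universal $C_0$, and $|P_n-g|_k$ exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$ [Devroye and Lugosi (2001), Chapters 2–4]. Set

$$b_{n,k}=(C_0+1)\sqrt{(k+\log n)/n}.$$

A union bound shows that the event

$$\Omega_n=\{|P_n-g|_k\le b_{n,k}\text{ for all }k\ge1\}$$

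has probability at least $1-n^{-2}$. Almost surely it therefore holds for all large $n$.

The estimator of complexity is

$$\hat m_n=\min\{m:\ \text{some }f\in\mathscr F_m\text{ has }|P_n-f|_k\le2b_{n,k}\text{ for all }k\ge m\}, \tag{4}$$

and $\hat f_n$ is such an $f$ for $m=\hat m_n$. For measurability, we allow only rational parameters in (4) and take the first admissible $f$ in a fixed enumeration. Since $b_{n,n}\ge1$, we have $\hat m_n\le n$. Let $\tilde m_n$ be defined in the same way with $\mathscr G_m$ in place of $\mathscr F_m$.

Like the estimator of James, Priebe and Marchette, (4) compares fits of increasing complexity with a nonparametric estimate. It does not use their Kullback–Leibler criterion, and it needs no bandwidth. Its ingredients are known. Choosing the simplest density compatible with the data goes back to Donoho (1988) and Davies and Kovac (2004), and the comparison across $k$ is in the manner of Lepskii (1990). Combinatorial distances were used to select a complexity by Biau and Devroye (2005), and $|\cdot|_k$ was used to fit normal mixtures by Li and Schmidt (2017).

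**4. Main results.** We begin with the lemma on which the inverse theorem rests. Let $u$ be a real function on $\mathbb R$ or on $\mathbb Z$. For $x<y<z$ with $u(x),u(z)>0$, and for $\beta\in\mathbb R$, put

$$v_u(x,y,z;\beta)=1-\frac{u(y)_+}{e^{\beta y}}\left\{\frac{e^{\beta x}}{u(x)}+\frac{e^{\beta z}}{u(z)}\right\}.$$

This is at most 1. It is close to 1 when $u$, after an exponential tilt, has a deep valley at $y$. Define

$$V(u)=\sup\sum_iv_u(x_i,y_i,z_i;\beta_i),$$

where the supremum is over finite, possibly empty, families with $z_i\le x_{i+1}$. Each triple may have its own tilt.

Three properties are immediate. If $u\le0$, then $V(u)=0$. The functional $V$ is lower semicontinuous under pointwise convergence. If $\{u>0\}$ has at least $N$ connected components, then $V(u)\ge N-1$.

The induction over variances in the next proof follows the count of zeros by Kalai, Moitra and Valiant (2010). A count of zeros is not enough for (2), because it does not limit the number of scales over which a monotone function can behave like a power. The functional $V$ does limit it.

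LEMMA 1. *Let $f\in\mathscr G_m$, and let $G$ be zero or a finite sum of exponentials $e^{\lambda x}$ with positive coefficients. Then $V(f-G)\le2m$.*

PROOF. For sequences put $Tu(k)=\{u(k)+u(k+1)\}/2$. We first show that

$$V(Tu)\le V(u). \tag{5}$$

Write $w=Tu$. For each $k$ with $w(k)>0$, choose a random $K(k)\in\{k,k+1\}$ with probabilities proportional to $u(k)_+$ and $u(k+1)_+$. Then $u(K(k))>0$, and the map $K$ is nondecreasing. Its law does not involve $\beta$, and for every $\beta$,

$$\mathbb E\,\frac{e^{\beta K(k)}}{u(K(k))}\le\frac{e^{\beta k}+e^{\beta(k+1)}}{u(k)_++u(k+1)_+}\le\frac{1+e^\beta}2\,\frac{e^{\beta k}}{w(k)}.$$

Next, $2w(y)e^{-\beta y}/(1+e^\beta)$ is a convex combination of $u(y)e^{-\beta y}$ and $u(y+1)e^{-\beta(y+1)}$. So there is a nonrandom $Y\in\{y,y+1\}$, depending on $\beta$, with

$$\frac{u(Y)_+}{e^{\beta Y}}\le\frac2{1+e^\beta}\,\frac{w(y)_+}{e^{\beta y}}.$$

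Multiplying these bounds gives

$$v_w(x,y,z;\beta)\le\mathbb E\,v_u(K(x),Y,K(z);\beta).$$

Apply this to each triple of a family for $w$. The new triples satisfy $K(x_i)\le Y_i\le K(z_i)\le K(x_{i+1})$. If $Y_i$ coincides with one of its endpoints, the formula for $v_u$ gives a nonpositive value, and we discard that triple. What remains is an admissible family for $u$, so its sum is at most $V(u)$. Taking expectations proves (5).

Changing one entry of a sequence increases $V$ by at most 2, since that entry occurs in at most two triples of a family.

Now let $f=\sum_t\pi_t\phi_{\sigma_t}(\cdot-\mu_t)$ and $\delta>0$. Put

$$n_t=2\lceil2\sigma_t^2/\delta^2\rceil,\qquad a_t=\lfloor\mu_t/\delta\rfloor+n_t/2,$$

$$u_\delta(k)=-G(k\delta)+\sum_t\pi_t\,\delta^{-1}\,T^{n_t}1_{\{a_t\}}(k).$$

Exponential sequences are eigenvectors of $T$ with positive eigenvalues. Hence $u_\delta$ is obtained from a nonpositive sequence by repeated applications of $T$, interrupted by $m$ changes of a single entry, made in decreasing order of $n_t$. Therefore $V(u_\delta)\le2m$.

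Since $T^N1_{\{a\}}(k)=2^{-N}\binom N{a-k}$, the de Moivre–Laplace theorem gives $u_\delta(\lfloor x/\delta\rfloor)\to f(x)-G(x)$ for every $x$ as $\delta\to0$. Given a family for $f-G$, replace each point $x$ by $\lfloor x/\delta\rfloor$ and each $\beta$ by $\beta\delta$. Letting $\delta\to0$ shows that its sum is at most $2m$. □

In particular, each of $\{f>0\}$ and $\{f<0\}$ has at most $2m+1$ components, so

$$\|f\|_1\le2|f|_{2m+1},\qquad f\in\mathscr G_m. \tag{6}$$

THEOREM 1. *Let $f\in\mathscr G_m$ be nonzero.*

(a) *For each integer $r\ge0$, the line is, apart from finitely many points, a union of at most $8(r+1)m$ disjoint open intervals with the following property. On each interval $f^{(r)}$ has constant sign, and $|f^{(r)}|\le H\le4|f^{(r)}|$ for some log-concave $H$.*

(b) *For $r\ge1$ and $0<p\le\infty$, inequality (2) holds. Moreover, for every $N\ge1$ there is an $S\in\mathscr S_N$ with*

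$$\|f-S\|_p\le C_{r,p}\,(m/N)^r\|f\|_p. \tag{7}$$

Widely separated translates of one normal density show that the factor $m^r$ in (2) cannot be improved.

PROOF. (a) Let $h=f^{(r)}$ and $M=(r+1)m$. The $r$th difference quotients of $f$ lie in $\mathscr G_M$ and converge pointwise to $h$. Thus $V(h)\le2M$.

Call a triple $x<y<z$, with $y=(1-\theta)x+\theta z$, a *valley* if $h(x),h(z)>0$ and

$$h(y)<\tfrac14\,h(x)^{1-\theta}h(z)^\theta.$$

Choose $\beta$ so that $e^{\beta x}/h(x)=e^{\beta z}/h(z)$. Then

$$v_h(x,y,z;\beta)=1-\frac{2h(y)_+}{h(x)^{1-\theta}h(z)^\theta}>\frac12.$$

So there cannot be $4M$ nonoverlapping valleys.

Put $t_0=-\infty$, and let $t_i$ be the infimum of $z$ over valleys with $x>t_{i-1}$, where $\inf\emptyset=\infty$. If $t_i<\infty$, we can choose $i$ nonoverlapping valleys by working from right to left. Hence $t_{4M}=\infty$.

No valley lies inside $(t_{i-1},t_i)$. The part of this interval on which $h>0$ is therefore itself an interval. On it, every chord of $\log h$ lies at most $\log4$ above the graph, and so does the least concave majorant. Let $H$ be the exponential of that majorant. Treating $-h$ in the same way gives at most $8M$ intervals. They cover the line up to a finite set, because $h$ is analytic and not identically zero.

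(b) Fix one of these intervals $J$, and let $A=\sup_JH$. The supremum is attained at some $x_0$ in the closure of $J$, after extending $H$ by continuity. Let $\ell$ be the length of the interval $J_0=\{x\in J:H(x)>A/e\}$. By log-concavity,

$$|h(x)|\le eA\,e^{-|x-x_0|/\ell},\qquad x\in J. \tag{8}$$

On $J_0$ we have $|h|\ge A/(4e)$. With $u=\ell/(2r)$, the mean value theorem gives $|\Delta^r_uf|\ge u^rA/(4e)$ on the left half of $J_0$. Therefore

$$A\ell^{r+1/p}\le C\|f\|_{L^p(J)}. \tag{9}$$

By (8) and (9), $\|h\|_{L^\tau(J)}\le CA\ell^{1/\tau}\le C\|f\|_{L^p(J)}$. Sum the $\tau$th powers over the at most $8M$ intervals and apply Hölder's inequality. Since $1/\tau-1/p=r$, this proves (2).

For (7), fix $k\ge1$. Cut the part of $J$ to the right of $x_0$ at the points where $\exp\{-(x-x_0)/(2r\ell)\}$ is a multiple of $1/k$. On a piece with right endpoint $b$, let $P$ be the Taylor polynomial of $f$ at $b$ of degree $r-1$, or zero if $b=\infty$. Write $t=(x-x_0)/\ell$. The integral form of the remainder and (8) give

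$$|f(x)-P(x)|\le eA\,e^{-t}\min(\ell,b-x)^r.$$

By the choice of cuts,

$$e^{-t/(2r)}\big\{1-e^{-(b-x)/(2r\ell)}\big\}\le1/k,$$

so $\min(\ell,b-x)\le C\ell e^{t/(2r)}/k$. Thus $|f(x)-P(x)|\le Ck^{-r}A\ell^re^{-t/2}$.

Treat the left side of $x_0$ symmetrically. By (9), the error in $L^p(J)$ is at most $Ck^{-r}\|f\|_{L^p(J)}$. Combining the intervals gives an element of $\mathscr S_{16Mk}$ with error at most $Ck^{-r}\|f\|_p$. Take $k=\lfloor N/(16M)\rfloor$, or take $S=0$ if $N<16M$. □

THEOREM 2. *For $0<s<r$ and $0<q\le\infty$,*

$$\mathscr A^s_q(\mathscr G)=\mathscr A^s_q(\mathscr S).$$

*In particular, let $g\in L^1$ vanish outside $[0,1]$, and let $\tau=1/(s+1)$. Then*

$$\sum_{m\ge1}\frac1m\{m^sd(g,\mathscr G_m)\}^\tau<\infty\quad\text{if and only if}\quad g\in B^s_{\tau,\tau}.$$

PROOF. Let $(\mathscr M,\mathscr N)$ be $(\mathscr G,\mathscr S)$ or $(\mathscr S,\mathscr G)$. In both cases

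$$d(f,\mathscr N_N)\le C(m/N)^r\|f\|_1,\qquad f\in\mathscr M_m. \tag{10}$$

The first case is (7). For the second, split $f$ into at most $rm$ polynomial pieces of constant sign, and apply Lemma 2 below to each with $\eta=(m/N)^r$. This uses $Cm\log^2(N/m)\le N$ terms when $N/m$ is large. When $N/m$ is bounded, (10) is trivial.

Put $\delta_j=d(g,\mathscr M_{2^j})+2^{-jr}$ for $j\ge0$, and $\delta_{-1}=\|g\|_1+1$. Choose $f_j\in\mathscr M_{2^j}$ with $\|g-f_j\|_1\le\delta_j$, and let $f_{-1}=0$. Then $f_j-f_{j-1}$ lies in $\mathscr M_{2^{j+2}}$ and has norm at most $2\delta_{j-1}$.

Fix $\kappa\in(0,1)$ with $\alpha=(1-\kappa)r>s$. For $0\le j\le J$, apply (10) to $f_j-f_{j-1}$ with $N=\lceil2^{J-\kappa(J-j)}\rceil$. These values of $N$ sum to $O(2^J)$, so for some fixed integer $j_0$,

$$d(g,\mathscr N_{2^{J+j_0}})\le C\sum_{j=-1}^J2^{-\alpha(J-j)}\delta_j.$$

After multiplication by $2^{Js}$, the right side is the convolution of $(2^{js}\delta_j)$ with a geometrically decreasing sequence. Such a convolution preserves $\ell^q$. Hence $\mathscr A^s_q(\mathscr M)\subset\mathscr A^s_q(\mathscr N)$. The last assertion follows from (P). □

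A version of the next lemma for the indicator of an interval appears in Liu, Li and Moitra (2022), who also use Carathéodory's theorem to compress mixtures.

LEMMA 2. *Let $P$ be a polynomial of degree less than $r$ that is nonnegative on a bounded interval $I$, and let $0<\eta\le1/2$. There is a nonnegative combination $f$ of at most $C_r\log^2(1/\eta)$ normal densities with $\|P1_I-f\|_1\le\eta\|P1_I\|_1$.*

PROOF. Cut $I$ at the real parts of the roots of $P$, and rescale a piece to $[0,1]$. Up to sign, each real linear or quadratic factor of $P$ is then a polynomial in $x$ and $1-x$ with nonnegative coefficients. It therefore suffices to approximate $B(x)=x^i(1-x)^l1_{[0,1]}(x)$, where $i+l<r$. We do so with $O(A^2)$ terms and error $O(A^3e^{-A/4})$, for large $A$.

Let $\psi(x)=e^{-A(x-1)^2}$, and put

$$\kappa_i=\int_{1/2}^2\rho^{i-1}\psi(1/\rho)\,d\rho\ge cA^{-1/2},\qquad F_i(x)=\kappa_i^{-1}\int_{e^{-A}}^2\rho^{i-1}\psi(x/\rho)\,d\rho.$$

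The mixing measure in $F_i$ has mass at most $CA^{3/2}$. For $2e^{-A}\le x\le1$, the range $x/2\le\rho\le2x$ contributes exactly $x^i$, and elsewhere $\psi(x/\rho)\le e^{-A/4}$. For $x\le0$ we have $\psi(x/\rho)\le e^{-A(1+|x|/2)^2}$. Hence $F(x)=F_i(x)F_l(1-x)$ satisfies

$$\|F-B\|_1\le CA^3e^{-A/4}.$$

The function $F$ is a superposition, with total mixing mass at most $CA^3$, of the functions

$$\varphi(x)=\psi(x/\rho)\,\psi((1-x)/\rho'),\qquad \rho,\rho'\in[e^{-A},2].$$

Each $\varphi$ is a positive multiple of a normal density.

Consider $W=[2^{-k-1},2^{-k}]$ with $1\le k\le2A$. If $\rho\le2^{-k-2}$ or $\rho'\le1/4$, then $\varphi\le e^{-A}$ on $W$. Otherwise $|\varphi|\le e^{CA}$ on the complex disc of radius $2|W|$ about the midpoint of $W$. By Cauchy's estimates, $\varphi$ is then within $e^{-A}$ on $W$ of a polynomial of degree $O(A)$. The same holds on the mirror images of these intervals in $1/2$, and the integral of $\varphi$ over the rest of the line is $O(e^{-A})$. So each $\varphi$ is within $Ce^{-A}$, in $L^1$, of an element $\tilde\varphi$ of one fixed linear space of dimension $O(A^2)$.

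Replace the mixing measure by a finitely supported one of the same mass, at arbitrarily small cost. Carathéodory's theorem then reduces it to $O(A^2)$ atoms, preserving both its mass and the integral of $\tilde\varphi$. This changes $F$ by at most $CA^3e^{-A}$ in $L^1$. □

The proof of Theorem 2 approximates the differences $f_j-f_{j-1}$, which take both signs. For mixtures we need a decomposition into nonnegative layers.

THEOREM 3. *Let $0<s<r$.*

(a) *Let $g$ be any density on the line. If $d(g,\mathscr F_m)=O(m^{-s})$, then $d(g,\mathscr S_m)=O(m^{-s})$. If $d(g,\mathscr S_m)=O(m^{-s})$, then $d(g,\mathscr F_m)=O\{(m/\log^2m)^{-s}\}$.*

(b) *If $0<p\le\infty$ and $1/p<s+1$, then*

$$d(g,\mathscr F_m)\le C_{r,s,p}\,L\,m^{-s}\qquad\text{for all }g\in\mathscr B(s,p,L)\text{ and }m\ge1.$$

PROOF. (a) The first claim follows from Theorem 2, since $\mathscr F_m\subset\mathscr G_m$. For the second, take $S\in\mathscr S_k$ with $\|g-S\|_1\le Ck^{-s}$. Its positive part is at least as close to $g$ and has at most $rk$ pieces. Apply Lemma 2 to each piece with $\eta=k^{-s}$, and use (3).

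(b) We may assume $p\le1$, because $\omega_r(g,t)_1\le\omega_r(g,t)_p$ for $p>1$. Put $\delta=p(s+1)-1>0$. All intervals below are dyadic subintervals of $[0,1]$. Let $P_I$ be a best $L^1(I)$ approximation to $g$ of degree less than $r$, and let $\varepsilon_I$ be its error. Note that $\varepsilon_{I'}\le\varepsilon_I$ when $I'\subset I$.

*Step 1: counting intervals.* Let $R_I$ be a best $L^p(I)$ approximation, with error $\eta_I$. For a child $I'$ of $I$, equivalence of quasi-norms on polynomials gives

$$\|R_{I'}-R_I\|_{L^1(I')}\le C|I|^{1-1/p}\eta_I.$$

By (W), the piecewise approximations converge to $g$ in $L^p$. Telescoping and Fatou's lemma give $\varepsilon_I\le C\sum_{I'\subseteq I}|I'|^{1-1/p}\eta_{I'}$. Taking $p$th powers and using (W) again,

$$\sum_{|I|=2^{-j}}\varepsilon_I^p\le C\sum_{i\ge j}2^{i(1-p)}L^p2^{-isp}\le CL^p2^{-j\delta}.$$

For real $J$, let $\epsilon=L2^{-J(s+1)}$ and $\mathscr T=\{I:\varepsilon_I>\epsilon\}$. This set contains the ancestors of each of its elements. The number $N_j$ of its elements of length $2^{-j}$ satisfies

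$$N_j\le\min\{2^j,\,C2^{J-\delta(j-J)}\}\le C2^{J-\kappa|j-J|},\qquad \kappa=\min(1,\delta).$$

Hence $\#\mathscr T\le C2^J$. Applying this with $J-l/(s+1)$ in place of $J$ gives$$\#\{I:\varepsilon_I>2^l\epsilon\}\le C2^{J-l/(s+1)}.$$

For $I\in\mathscr T$, let $H_I$ be the largest number of generations from $I$ to a descendant in $\mathscr T$. The number of $I\in\mathscr T$ of length $2^{-j}$ with $H_I\ge l$ is at most

$$\min(N_j,N_{j+l})\le C2^{J-\kappa(l+|j-J|)/4}.$$

These two geometric bounds yield

$$\sum_{I\in\mathscr T}\{1+H_I+\log(\varepsilon_I/\epsilon)\}^2\le C2^J. \tag{11}$$

*Step 2: nonnegative layers.* Take $J\ge0$. Call the maximal dyadic intervals outside $\mathscr T$ *leaves*. They partition $[0,1]$, and there are $\#\mathscr T+1$ of them. The function $S=\sum_{\text{leaves}}(P_I)_+1_I$ satisfies $\|g-S\|_1\le C2^J\epsilon$.

Set $D_I=0$ for leaves. For $I\in\mathscr T$, define recursively

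$$D_I=\max_{I'\text{ child of }I}\big\{D_{I'}+\|P_{I'}-P_I\|_{L^\infty(I')}\big\}.$$

Since $\|P_{I'}-P_I\|_{L^\infty(I')}\le C\varepsilon_I/|I|$, summing along a chain of descendants gives

$$|I|D_I\le C2^{H_I}\varepsilon_I.$$

The lowered polynomials $Q_I=P_I-D_I$ satisfy $0\le Q_{I'}-Q_I\le2D_I$ on each child $I'$ of $I\in\mathscr T$. Consequently every term is nonnegative in the telescoping sum

$$S=(Q_{[0,1]})_+1_{[0,1]}+\sum_{I\in\mathscr T}\ \sum_{I'\text{ child of }I}\{(Q_{I'})_+-(Q_I)_+\}1_{I'}.$$

Each term has at most $2r$ polynomial pieces. The first has mass at most $\|S\|_1\le CL$, and a term indexed by $I$ has mass at most $C2^{H_I}\varepsilon_I$.

*Step 3: replacing the layers.* By Lemma 2, a term of mass $M$ is within $\epsilon$ of a nonnegative combination of $C\log^2(2+M/\epsilon)$ normal densities. By (11), the total number used is at most $C(1+J)^2+C2^J\le C2^J$. The total error is at most $C2^J\epsilon=CL2^{-Js}$. Now use (3), with $2^J$ a small multiple of $m$. For bounded $m$ the claim is trivial. □

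THEOREM 4. *Let $g$ be any density on the line.*

(a) *Almost surely $\hat m_n\to m(g)$ and $\|\hat f_n-g\|_1\to0$. For a universal constant $C$ and all $n$,*

$$\mathbb E\|\hat f_n-g\|_1\le C\min_{m\ge1}\Big\{d(g,\mathscr F_m)+\sqrt{(m+\log n)/n}\Big\}.$$

(b) *Let $0<s<r$. Then $\hat m_n=O(n^{1/(2s+1)})$ almost surely if and only if $d(g,\mathscr F_m)=O(m^{-s})$. Likewise, $\tilde m_n=O(n^{1/(2s+1)})$ almost surely if and only if $d(g,\mathscr S_m)=O(m^{-s})$.*

(c) *Almost surely, $\limsup_n\log\hat m_n/\log n=1/\{2s(g)+1\}$, with $1/\infty=0$.*

(d) *If $0<s<r$ and $1/p<s+1$, then*

$$\sup_{g\in\mathscr B(s,p,L)}\mathbb E\|\hat f_n-g\|_1=O(n^{-s/(2s+1)}).$$

The estimator does not depend on $r$, $s$, $p$ or $L$. The rate in (d) is minimax, because $\mathscr B(s,p,L)$ contains a Hölder ball of order $s$ about the uniform density, on which no estimator has maximal $L^1$ risk of smaller order [Bretagnolle and Huber (1979)].

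PROOF. (a) Let $m_n^*=\min\{m:d(g,\mathscr F_m)<b_{n,m}\}$. Choose $f^*\in\mathscr F_{m_n^*}$ with rational parameters and $\|f^*-g\|_1<b_{n,m_n^*}$. On $\Omega_n$, this $f^*$ satisfies the condition in (4), so $\hat m_n\le m_n^*$. With $k=4m_n^*+1$, inequality (6) then gives

$$\|\hat f_n-f^*\|_1\le2|\hat f_n-f^*|_k\le8b_{n,k}.$$

Thus, on $\Omega_n$,

$$\hat m_n\le m_n^*\quad\text{and}\quad\|\hat f_n-g\|_1\le Cb_{n,m_n^*}. \tag{12}$$

If $m\ge m_n^*$, then $b_{n,m}\ge b_{n,m_n^*}$. If $m<m_n^*$, then

$$d(g,\mathscr F_m)\ge d(g,\mathscr F_{m_n^*-1})\ge b_{n,m_n^*-1}\ge b_{n,m_n^*}/\sqrt2.$$

Hence $b_{n,m_n^*}\le\sqrt2\min_m\{d(g,\mathscr F_m)+b_{n,m}\}$. The complement of $\Omega_n$ contributes at most $2n^{-2}$ to the risk, so the risk bound follows. Step functions are dense in $L^1$, so Lemma 2 gives $d(g,\mathscr F_m)\to0$. Therefore $\hat f_n\to g$ in $L^1$ almost surely.

Since $m_n^*\le m(g)$, eventually $\hat m_n\le m(g)$. Suppose that $\hat m_n\le m$ infinitely often for some finite $m$. Along a subsequence the weights converge, and each component converges vaguely to a normal law, a point mass or zero. The limit $g$ has mass one and no atoms, so $g\in\mathscr F_m$. Thus $\liminf\hat m_n\ge m(g)$.

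(b) Put $\gamma=1/(2s+1)$. If $d(g,\mathscr F_m)=O(m^{-s})$, then $m_n^*=O(n^\gamma)$, and (12) applies.

Conversely, suppose only that $\hat m_n=O(n^\gamma)$ with positive probability. Fix such an outcome for which $\Omega_n$ holds eventually. Let $f_j=\hat f_{2^j}$, so that $f_j\in\mathscr F_{M_j}$ with $M_j=\lceil C2^{j\gamma}\rceil\ge\hat m_{2^j}$. For large $j$ and all $k\ge M_j$ we have $|f_j-g|_k\le3b_{2^j,k}$. Applying (6) with $k=4M_{j+1}+1$,

$$\|f_{j+1}-f_j\|_1\le6\,(b_{2^j,k}+b_{2^{j+1},k})\le C2^{j(\gamma-1)/2}=C2^{-js\gamma}.$$

Since $f_j\to g$, summation gives $d(g,\mathscr F_{M_j})\le CM_j^{-s}$. The ratios $M_{j+1}/M_j$ are bounded, so $d(g,\mathscr F_m)=O(m^{-s})$.

The proof of (12) and the argument just given apply unchanged to $\mathscr G_m$. Theorem 2 then gives the claim about $\tilde m_n$.

(c) By Theorem 3(a), $s(g)$ is also the supremum of the $s$ for which $d(g,\mathscr F_m)=O(m^{-s})$. The upper bound follows from (b) and $\hat m_n\le n$. The lower bound follows from the converse in (b), which was proved assuming only positive probability.

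(d) Combine (a) with Theorem 3(b), taking $m=\lceil n^{1/(2s+1)}\rceil$. □

**5. Examples.** The first example shows that the logarithm in Theorem 3(a) cannot be removed. The second finds the order of $\hat m_n$ for a familiar misspecified density, for which Theorem 4(c) gives only the exponent zero.

5.1. *The cost of nonnegative weights.* With signed weights, a narrow hole in a density can be fitted to a fixed relative accuracy by boundedly many components. A mixture must instead fill the surroundings of the hole at every intermediate scale.

PROPOSITION 1. *For each $s>0$ there is a density $g$ on $[0,1]$ with $d(g,\mathscr S_m)=O(m^{-s})$ and $d(g,\mathscr F_m)\ge c(m/\log m)^{-s}$ for all large $m$.*

PROOF. Fix an integer $K\ge3/s$, and put $N_l=2^{Kl}$. For each $l\ge1$, divide $(2^{-l},2^{1-l}]$ into $N_l$ equal cells. From the middle of each cell remove an interval of length $N_l^{-1-s}$. Let $g_0$ be the indicator of what remains, and let $g=g_0/\int g_0$. Filling the holes of all levels beyond $l$ gives a step function with $O(N_l)$ pieces and error $O(N_l^{-s})$. This proves the first claim.

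Fix $l$, and write $N=N_l$ and $w=N^{-1-s}$. The cells of level $l$ have length $\lambda\ge4^lw$. Suppose that $f=\sum_{t\le m}\varphi_t$ is a sum of nonnegative multiples of normal densities, with $\|f-g_0\|_1\le Nw/20$. Then at least $N/2$ of these cells carry an error of at most $w/10$.

Let a bar denote the centred moving average over a window of length $w$. Summing over the centres $a$ of those cells and over $\rho\in\{w,2w,\dots,2^{l-1}w\}$, put

$$\Lambda(f)=\sum_a\sum_\rho\{\bar f(a+\rho)+\bar f(a-\rho)-2\bar f(a)\}.$$

We have $\bar f(a)\le0.1$ and $\bar f(a\pm\rho)\ge0.9$, so $\Lambda(f)\ge lN/2$.

Consider one component $\varphi$, with mean $\mu$ and standard deviation $\sigma$. Put $H=\sup\bar\varphi$ and $\bar\sigma=\max(\sigma,w)$. Then $\bar\varphi(x)\le CHe^{-|x-\mu|/\bar\sigma}$. The points $a\pm\rho$ with $\rho\ge\bar\sigma$ are $\bar\sigma$-separated, so their terms contribute at most $CH$ to $\Lambda(\varphi)$.

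If $\rho<\bar\sigma$, then $\bar\sigma=\sigma$. Bounding the second derivative shows that the corresponding term is at most $CH(\rho/\sigma)^2e^{-|a-\mu|/\sigma}$. These terms sum to at most

$$CH\min(1,\lambda/\sigma)^2(1+\sigma/\lambda)\le CH.$$

Thus $\Lambda(f)\le C\sum_t\sup\bar\varphi_t$. Moreover,

$$\sum_t\sup\bar\varphi_t\le m+\frac1w\int\sum_t(\varphi_t-1)_+\le m+\frac1w\int(f-1)_+\le m+\frac N{20}.$$

It follows that $m\ge clN$ when $l$ is large. So $d(g,\mathscr F_m)\ge N_l^{-s}/20$ whenever $m<clN_l$. Given $m$, take the least such $l$. □

5.2. *Student's $t$.* Here the number of components is driven by a power tail.

PROPOSITION 2. *Let $g$ be a $t$ density with any fixed number of degrees of freedom. For large $m$,*

$$e^{-C\sqrt m}\le d(g,\mathscr G_m)\le d(g,\mathscr F_m)\le e^{-c\sqrt m}.$$

*Almost surely, $c\log^2n\le\hat m_n\le C\log^2n$ for all large $n$.*

PROOF. The density $g$ is a scale mixture of normals. Its mixing law gives mass at most $Ce^{-cA}$ to $\sigma\notin[2^{-A},2^A]$. For $1\le\sigma\le2$, the density $\phi_\sigma$ is within $Ce^{-A}$ in $L^1$ of its Taylor polynomial of degree $O(A)$ restricted to $[-3\sqrt A,3\sqrt A]$. As in Lemma 2, $O(A)$ atoms therefore suffice for each of the $O(A)$ dyadic ranges of $\sigma$. This proves the upper bound.

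For the lower bound, write $g(x)=c_0x^{-a}\{1+O(x^{-2})\}$ as $x\to\infty$. For large $\omega$ and $x>0$, put

$$G(x)=\frac{c_0}{\Gamma(a)}\int_0^\infty e^{-\lambda x}\lambda^{a-1}\{1+\cos(\omega\log\lambda)\}\,d\lambda=c_0x^{-a}\{1+\operatorname{Re}(\zeta x^{-i\omega})\},$$

where $\zeta=\Gamma(a+i\omega)/\Gamma(a)$. By Stirling's formula, $|\zeta|\ge e^{-2\omega}$.

On $[e^{2\omega},e^{3\omega}]$, the relative error in the expansion of $g$ is $O(e^{-4\omega})$, and $\omega\log x$ runs through at least $c\omega^2$ periods. So there are at least $c\omega^2$ disjoint unit intervals on which $G-g$ is alternately above $e^{-C\omega}$ and below $-e^{-C\omega}$.

Suppose $f\in\mathscr G_m$ and $\|f-g\|_1<e^{-C\omega}$. Then $f-G$ alternates strictly in sign at $c\omega^2$ points. This remains true when $G$ is replaced by a sufficiently close Riemann sum, whose coefficients are nonnegative. Lemma 1 now gives $m\ge c\omega^2$, which proves the lower bound.

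The upper bound gives $m_n^*\le C\log^2n$. By (12), eventually $\hat m_n\le C\log^2n$ and $d(g,\mathscr F_{\hat m_n})\le n^{-1/3}$. The lower bound then gives $\hat m_n\ge c\log^2n$. □

**6. Conclusions.** For a finite normal mixture, $\hat m_n$ counts components. For any other univariate density, its upper growth exponent measures smoothness on the scale of free-knot splines. Free variances give normal mixtures the spatial adaptivity of splines of every order at once, and Theorem 2 shows that at polynomial rates they give no more than that.

The worst-case cost of nonnegative weights lies between the factors $\log m$ and $\log^2m$, and we have not determined it exactly. We make no claim about the efficient computation of (4), or about the growth of likelihood-based estimates of complexity. Lemma 1 uses the ordering of the line, so a multivariate inverse theorem would need a different argument.
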